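# BALANCE OR VERIFY: A SECOND-ORDER BOUND ON THE OUT-OF-DISTRIBUTION GAP IN OFFLINE META-REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The return that a context-based offline meta-learner loses on a new task was recently bounded by a multiple of the distance to a training task, plus an offline term and a latent term. With $n$ training tasks in $k$ dimensions, that distance is typically of order $n^{-1/k}$. We show that, on average over targets, only the systematic part of the displacement has a first-order cost. The expected distance can be replaced by two conditional mean displacements, which we call drifts, and a quadratic remainder. For smooth task families we then give a rule that cancels the drift. It reads only the task parameters, runs no episode, and attains the optimal rate $n^{-2/k}$ for every task distribution when $k\ge2$. The nearest training task does not: for $k\ge3$ its worst-case rate is exactly $n^{-1/(k-1)}$. When distances are known only up to a constant factor, we determine the worst-case rate of verifying $m$ candidates, for every $m$. The optimal rate needs $n^{1/k}$ candidates for $3\le k\le9$. In all higher dimensions $n^{1/9}$ suffice, and the exponent $1/9$ cannot be lowered.

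## 1 INTRODUCTION

A context-based offline meta-learner ends training with one code per training task and a policy that takes a code as input. Theorem 1 of *Trust, but Verify* (Anonymous, 2027) splits its out-of-distribution (OOD) gap into an extrapolation term, an offline gap and a latent term. It bounds the extrapolation term by $2d/(1-\gamma)$, where $d$ is the distance from the target to a training task.

The usual way to sharpen such a bound is to improve the simulation lemma behind it. For one worst-case pair of tasks that lemma is already known exactly, and it is linear at small distances (Lobel & Parr, 2024). We instead study a selection rule serving a population of targets, where first-order losses on different targets can cancel.

Our main theorem measures this cancellation and needs no smoothness. For smooth families it leads to the rates in Table 1.

Table 1: **Worst-case expected gap** over smooth families and task distributions, for $k\ge3$ and optimal training policies. The last three rows have matching upper and lower bounds.

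| Choice of code | Information used | Rate |
|---|---|---|
| nearest task, as bounded by Anonymous (2027) | distances | $O(n^{-1/k})$ |
| nearest task, true rate | distances | $\Theta(n^{-1/(k-1)})$ |
| best of $m$ candidates | approximate distances, $m$ evaluations | $\Theta(\Gamma_k(n,m))$, equation 6 |
| balanced selection | task parameters, no evaluations | $\Theta(n^{-2/k})$ |

The exponent $2/k$ is classical in convex approximation when an oracle picks the best member of a library, and we do not claim it in that setting. We add the drift bound, a rule that reaches the oracle's rate without evaluating any policy, and the exact rate of verification. The upper bounds allow suboptimal policies trained jointly on all tasks.

## 2 RELATED WORK

**Metric-based transfer bounds.** The simulation lemma is due to Kearns & Singh (2002). Mastin & Jaillet (2012) and Lobel & Parr (2024) give tight bounds for a pair of models. Barreto et al. (2017) bound successor-feature transfer by the distance to the nearest source. Recent bounds for changing dynamics (Nikulski et al., 2026), offline meta-RL (Jeong et al., 2026) and multi-agent learning (Hidaoui et al., 2026) are also linear in a task distance. Cho et al. (2026) study how many source tasks cover a family.

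**Convex approximation and retrieval.** Approximation of a convex function by $n$ supporting planes at rate $n^{-2/k}$ goes back to Dudley (1974) and Bronshtein & Ivanov (1975). Arya et al. (2023) obtain related covers from Macbeath regions. These constructions use the function itself, which our selection rule never sees. Hauser (2017) retrieves several neighbouring solutions of a parametric problem and keeps the best. Section 6 gives the distribution-free rate of such a retrieval step.

**Balancing.** Abadie & Imbens (2006) show that first-order errors cancel in nearest-neighbour matching, given smooth densities and regression functions. Here the task distribution is arbitrary and the optimal return may have kinks. Doubly stochastic weights with zero diagonal appear in the synthetic controls of Bottmer et al. (2024). Treating the query symmetrically with the sample follows Haussler et al. (1994).

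**Tools.** Second-order expansions of values in the model appear in Mannor et al. (2007). We also use the change of variables of Minty (1962), the log-Laplace transform as in Klartag (2006) and Bubeck & Eldan (2015), and the Steiner formula for Hessian measures (Colesanti & Hug, 2000).

## 3 ANATOMY OF THE EXTRAPOLATION TERM

We fix notation, recall the bound to be improved, and then state a lemma and the main theorem.

Tasks $M_\theta=(r_\theta,P_\theta)$, $\theta\in\Theta$, share their states, actions, initial distribution and discount $\gamma\in[0,1)$. Rewards $r_\theta(s,a,s')$ lie in an interval of length $\Delta_r>0$. Policies map state-action histories to action distributions. Write $J_\theta(\pi)$ for the discounted return, $J^*(\theta)=\sup_\pi J_\theta(\pi)$, and $\mathrm{gap}(\theta,\pi)=J^*(\theta)-J_\theta(\pi)$. The frozen code of training task $\theta_i$ gives a policy $\pi_i$, and an inferred code gives $\pi_{\hat z}$. We assume throughout that the displayed quantities are measurable and that regular conditional laws exist.

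**Task norm.** For a bounded function $\dot r$ and a signed kernel $\dot P$ of total mass zero, let
$$\|(\dot r,\dot P)\|=\sup|\dot r|+\frac{\Delta_r}{1-\gamma}\sup_{s,a}\tfrac12\|\dot P(\cdot\mid s,a)\|_1 .$$
Put $d(\theta,\theta')=\|M_\theta-M_{\theta'}\|$ and $\mathrm{tv}(\theta,\theta')=\sup_{s,a}\mathrm{TV}(P_\theta,P_{\theta'})$. The state space may be restricted to any set that contains the initial states and is closed under every task's kernel. With that choice of reachable set, $d$ is the pseudometric of Anonymous (2027).

Their Theorem 1 states that
$$\mathrm{gap}(\theta^*,\pi_{\hat z})=A_i+B_i+\varepsilon_i+C_i(\hat z),\qquad A_i+B_i\le\frac{2d(\theta^*,\theta_i)}{1-\gamma}.\tag{1}$$
The extrapolation term consists of $A_i=J^*(\theta^*)-J^*(\theta_i)$ and $B_i=J_{\theta_i}(\pi_i)-J_{\theta^*}(\pi_i)$. The offline gap is $\varepsilon_i=\mathrm{gap}(\theta_i,\pi_i)$. The latent term $C_i(\hat z)=J_{\theta^*}(\pi_i)-J_{\theta^*}(\pi_{\hat z})$ vanishes when code $i$ is deployed, and their bounds on it apply unchanged below.

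**Lemma 1 (Returns are affine in the model up to second order).** *For each task $y$ and policy $\pi$ there is a linear functional $\mathcal L$ of norm at most $1/(1-\gamma)$ such that, for every task $x$,*
$$|J_x(\pi)-J_y(\pi)-\mathcal L(M_x-M_y)|\le\frac{2\,\mathrm{tv}(x,y)\,d(x,y)}{(1-\gamma)^2}\le\frac{2\,d(x,y)^2}{\Delta_r(1-\gamma)}.$$

**Theorem 1 (Drift decomposition).** *Let the target, the training tasks and policies, the code $\hat z$ and a training index $I$ have any joint law. Define the drifts*
$$D_\to=\mathbb E\big\|\mathbb E[M_{\theta^*}-M_{\theta_I}\mid\theta^*]\big\|,\qquad D_\leftarrow=\mathbb E\big\|\mathbb E[M_{\theta^*}-M_{\theta_I}\mid\theta_I,\pi_I]\big\|.$$
*Then*
$$\mathbb E\,\mathrm{gap}(\theta^*,\pi_{\hat z})\le\frac{D_\to+D_\leftarrow}{1-\gamma}+\frac{4\,\mathbb E[\mathrm{tv}(\theta^*,\theta_I)\,d(\theta^*,\theta_I)]}{(1-\gamma)^2}+\mathbb E\varepsilon_I+\mathbb E\,C_I(\hat z).\tag{2}$$
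*If $\theta^*$ and $\theta_I$ have the same law, $D_\to$ may be omitted.*

By Jensen's inequality each drift is at most $\mathbb E\,d(\theta^*,\theta_I)$. Under shared dynamics the second term is zero, so equation 2 is never worse than equation 1 and reduces to it when nothing is random. Under dynamics shifts the second term is quadratic, and one may use whichever bound is smaller. Appendix A shows that the equal-law form can hold with equality.

**Proof idea.** Expand $A_I$ around the target and $B_I$ around the training task, and average each linear part before taking its norm.

## 4 JOINT TRAINING: ONE BOUND FOR ALL POLICIES

The drift $D_\leftarrow$ conditions on the deployed policy. A jointly trained policy depends on the whole training set, so this conditioning may destroy the cancellation. For smooth families it can be removed. From here on $|\cdot|$ is the Euclidean norm.

**Assumption 1 (One-sided smoothness).** $\Theta$ lies in the unit ball of $\mathbb R^k$. There are $L,\beta\ge0$ such that, for every policy $\pi$ and $y\in\Theta$, some $g_0$ with $|g_0|\le L$ satisfies
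$$J_x(\pi)\ge J_y(\pi)+\langle g_0,x-y\rangle-\tfrac\beta2|x-y|^2\quad\text{for all }x\in\Theta.$$
We write $G=L+\beta$ and take $G>0$.

Suppose there are linear maps $\dot M_y$ of norm at most $\ell_1$ with $\|M_x-M_y-\dot M_y(x-y)\|\le\frac{\ell_2}2|x-y|^2$, and that $d(x,y)\le\ell_1|x-y|$. Then Lemma 1 gives the assumption with
$$L=\frac{\ell_1}{1-\gamma},\qquad\beta=\frac{\ell_2+4\ell_1^2/\Delta_r}{1-\gamma}.$$
This covers bounded linear and quadratic goal rewards and mixtures of fixed kernels. It requires no action gap, no unique optimal policy and no continuity in the state.

**Theorem 2 (Policy-uniform decomposition).** *Under Assumption 1, for every $\lambda>0$ there is a vector field $c$ with $|c|\le G$, depending only on $\lambda$ and the family, with the following property. The function $q(x,y)=(k+1)\langle c(x)-c(y),x-y\rangle$ is nonnegative, and for every target and every training policy with $\varepsilon_i\le\lambda$,*
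$$A_i+B_i\le5\sqrt{\lambda\,q(\theta^*,\theta_i)}+4\,q(\theta^*,\theta_i).\tag{3}$$
*Consequently, for any joint law with $\varepsilon_I\le\varepsilon$ almost surely,*
$$\mathbb E\,\mathrm{gap}(\theta^*,\pi_{\hat z})\le\mathbb E\varepsilon_I+5\sqrt{\varepsilon\bar q}+4\bar q+\mathbb E\,C_I(\hat z),\tag{4}$$
*where $\bar q=(k+1)G\big(\mathbb E|\mathbb E[\theta^*-\theta_I\mid\theta^*]|+\mathbb E|\mathbb E[\theta^*-\theta_I\mid\theta_I]|\big)$.*

The drifts now involve the task parameters alone, so a selection rule can control them without knowing the policies.

**Proof idea.** After adding a quadratic, the optimal return is convex and every near-optimal policy gives an approximate subgradient. The field $c$ is a log-concave average of approximate subgradients (Appendix B).

## 5 BALANCED SELECTION: CANCEL THE DRIFT

**The procedure.** List the target and the $n$ training parameters in uniformly random order as $x_0,\dots,x_n$. Among symmetric stochastic matrices $W$ with zero diagonal, find one that minimises
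$$\sum_t\Big|x_t-\sum_iW_{ti}x_i\Big|.\tag{5}$$
This is a second-order cone program, and its solver sees only the shuffled list. Draw a training task from the target's row of $W$ and deploy its code.

We say the tasks are *$\Lambda$-sampled* if the training tasks are i.i.d. from some law $\mu$ on $\Theta$ and the target is independent of them, with law at most $\Lambda\mu$. No density is required of $\mu$.

**Theorem 3 (Optimal rate without rollouts).** *Let $k\ge2$, let Assumption 1 hold, and let the tasks be $\Lambda$-sampled. Suppose $\max_i\varepsilon_i\le\varepsilon$, where the policies may depend arbitrarily on the training set. Balanced selection satisfies*
$$\mathbb E\,\mathrm{gap}(\theta^*,\pi_I)\le\varepsilon+5\sqrt{\varepsilon q_n}+4q_n,\qquad q_n=48(k+1)\Lambda G\,n^{-2/k}.$$
*If $\Lambda=1$ and $\pi_i=\Pi(\theta_i)$ for a fixed map $\Pi$, the bound improves to $\mathbb E\varepsilon_1+24\,G\,n^{-2/k}$.*

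The rule knows none of $\mu,\Lambda,G,\varepsilon$. For a target outside the support of $\mu$, one can run it at any $\Lambda$-sampled proxy $\tilde\theta$, which by equation 1 adds $2\mathbb E\,d(\theta^*,\tilde\theta)/(1-\gamma)$. Moving the distribution has a first-order cost, while the spacing of the training tasks has only a second-order cost.

**Proposition 1 (The ceiling).** *For $k\ge2$ there are a family with $G=1$ and a target law such that any $n$ policies chosen before the target satisfy $\mathbb E\min_i\mathrm{gap}(\theta^*,\pi_i)\ge\frac14n^{-2/k}$.*

Thus evaluating every code would not improve the worst-case exponent.

## 6 VERIFICATION: HOW MANY CANDIDATES ARE NEEDED

Balancing needs coordinates for the tasks, and an agent may only have a rough ranking. Call $s_1,\dots,s_n$ *$K$-scores* if
$$|\theta^*-\theta_i|\le s_i\le K|\theta^*-\theta_i|.$$
By Proposition B.1(a) of Anonymous (2027), rescaled square roots of their population likelihood residuals are such scores for quadratic goal rewards under excitation. The *shortlist* $S$ consists of the $m$ lowest scores, with arbitrary ties. For $1\le m\le n$ define
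$$\Gamma_k(n,m)=n^{-2/k}+\max_{1\le j<k/2}\Big(\frac mn\Big)^{1/(k-j)}m^{-2/\max(j,2)},\tag{6}$$
where $j$ is an integer.

**Theorem 4-A (Upper bound for a verified shortlist).** *Let $k\ge3$, $K\ge1$ and $\eta\in(0,1]$. Let Assumption 1 hold and let all offline gaps be at most $\varepsilon$. There is $C=C(k,K,\eta)$ such that:*

*(i) For $\Lambda$-sampled tasks and any $K$-scores,*
$$\mathbb E\min_{i\in S}\mathrm{gap}(\theta^*,\pi_i)\le(1+\eta)\varepsilon+C\Lambda G\,\Gamma_k(n,m).$$

*(ii) For any sequence $\theta_0,\dots,\theta_n$, if $S_t$ shortlists $\min(m,t)$ of the predecessors of $\theta_t$ by $K$-scores,*
$$\frac1n\sum_{t=1}^n\min_{i\in S_t}\mathrm{gap}(\theta_t,\pi_i)\le(1+\eta)\varepsilon+CG\,\Gamma_k(n,m).$$

**Theorem 4-B (Matching lower bound).** *Let $k\ge3$, $K>1$ and $1\le m\le n$. There are a family with $G=1$, $1$-sampled tasks, optimal training policies and $K$-scores such that every rule choosing a set $S$ of $m$ codes from the scores alone, randomised or not, has*
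$$\mathbb E\min_{i\in S}\mathrm{gap}(\theta^*,\pi_i)\ge c(k,K)\,\Gamma_k(n,m),\qquad c(k,K)>0.$$
*The same bound holds for the $m$ tasks exactly nearest in $d$.*

Term $j$ of equation 6 comes from tasks concentrated near a ridge of $J^*$ of codimension $j$. Distance then mostly measures position along the ridge, while the right policy depends on position across it. Taking $m=1$ gives the rate $n^{-1/(k-1)}$.

**Corollary 1 (The verification threshold).** *The rate $n^{-2/k}$ is attained exactly when $m$ is at least of order $n^{\alpha_k}$, where*
$$\alpha_k=\max\Big\{\frac1k,\ \max_{2\le j<k/2}\frac{j(k-2j)}{k(2k-3j)}\Big\}$$
*and an empty maximum is omitted. For $3\le k\le9$, $\alpha_k=1/k$. For $k\ge9$, $\alpha_k\le1/9$, with equality when $3$ divides $k$.*

When returns are repeatable, one episode per candidate finds the best one. Otherwise, choosing the best mean of $v$ fresh episodes adds at most $\frac{\Delta_r}{1-\gamma}\sqrt{\ln m/(2v)}$ to the expected gap, by the sub-Gaussian maximal inequality.

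## 7 LIMITATIONS AND CONCLUSION

The faster rates are averages over targets. A single adversarial target can still incur a linear loss. Theorems 2 to 4-A need Assumption 1, which can fail for kinked rewards and deterministic contact dynamics. Some such condition is necessary, since Lipschitz families alone can force $n^{-1/k}$ (Appendix C). Theorem 4-B covers shortlists fixed before verification, and leaves adaptive search open. We report no experiments, and our constants give no numerical gain at twenty training tasks.

Within these limits, distance overstates the cost of transfer, and the nearest task is a suboptimal source. An agent with task coordinates reaches the optimal rate by balancing. An agent with only approximate distances reaches it by verifying $n^{\alpha_k}$ candidates.

## A PROOFS FOR SECTION 3

**Proof of Lemma 1.** Let $V_x,V_y$ be the values of $\pi$ as functions of the history, and let $\mathbb E_y$ be expectation under $\pi$ in task $y$. Telescoping $V_x$ along trajectories of task $y$ gives
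$$J_x(\pi)-J_y(\pi)=\mathbb E_y\sum_t\gamma^t\big[P_y(r_x-r_y)+(P_x-P_y)(r_x+\gamma V_x)\big],$$
where the kernels integrate the next state given $(s_t,a_t)$. A zero-mass kernel satisfies $|\dot Pf|\le\frac12\|\dot P\|_1\operatorname{span}(f)$, and $r_x+\gamma V_x$ has span at most $\Delta_r/(1-\gamma)$. The bracket is therefore at most $d=d(x,y)$ in absolute value. Starting from an arbitrary history gives $\sup|V_x-V_y|\le d/(1-\gamma)$.

Define
$$\mathcal L(\dot r,\dot P)=\mathbb E_y\sum_t\gamma^t\big[P_y\dot r+\dot P(r_y+\gamma V_y)\big].$$
The same estimate bounds its norm by $1/(1-\gamma)$. The remainder at each step is $(P_x-P_y)\big(r_x-r_y+\gamma(V_x-V_y)\big)$. The integrated function has absolute value at most $d/(1-\gamma)$, so this remainder is at most $2\,\mathrm{tv}\cdot d/(1-\gamma)$. Sum over $t$ and use $\mathrm{tv}\le(1-\gamma)d/\Delta_r$. □

**Proof of Theorem 1.** Fix $\theta^*=x$ and let $\pi$ be $\iota$-optimal for $x$. Then $A_I\le J_x(\pi)-J_{\theta_I}(\pi)+\iota$. Expand around $x$ by Lemma 1. The functional is fixed given $x$, and commutes with conditional expectation by Fubini's theorem. Letting $\iota\downarrow0$,
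$$\mathbb E[A_I\mid\theta^*]\le\frac{\|\mathbb E[M_{\theta^*}-M_{\theta_I}\mid\theta^*]\|}{1-\gamma}+\frac{2\,\mathbb E[\mathrm{tv}\cdot d\mid\theta^*]}{(1-\gamma)^2}.$$
For $B_I$, condition on $(\theta_I,\pi_I)$ and expand around $\theta_I$. This gives the same bound with that conditioning. Take expectations and use the identity in equation 1. If the two laws agree, $\mathbb EA_I=0$. □

**Remark 1 (Tightness).** Take one state, actions in the unit ball and $r_\theta(a)=\langle a,\theta\rangle$. Given any joint law of $(\theta^*,\theta_I)$ with equal marginals, let $\pi_I$ play a unit vector in the direction of $\mathbb E[\theta_I-\theta^*\mid\theta_I]$. Then $\mathbb E[A_I+B_I]=D_\leftarrow/(1-\gamma)$.

## B PROOFS FOR THEOREM 2

### B.1 Reduction to a convex function

Put $F(x)=J^*(x)+\frac\beta2|x|^2$ on $\Theta$. For $|g|\le G$ and $x\in\mathbb R^k$ define
$$\psi(g)=\sup_{y\in\Theta}\{\langle g,y\rangle-F(y)\},\qquad f(x)=\max_{|g|\le G}\{\langle g,x\rangle-\psi(g)\},$$
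$$w_g(x)=f(x)+\psi(g)-\langle g,x\rangle.$$
Since $F$ and $\Theta$ are bounded, $\psi$ is convex and continuous. The function $w_g(x)$ is nonnegative, convex in each argument and $2G$-Lipschitz in $x$. For each $x$ it vanishes at some $g$, which is then a subgradient of $f$ at $x$.

**Lemma A (Policies give approximate subgradients).** *For each policy $\pi$ and $y\in\Theta$ there is $g$ with $|g|\le G$ such that $w_g(y)\le\mathrm{gap}(y,\pi)$ and*
$$\mathrm{gap}(x,\pi)-\mathrm{gap}(y,\pi)\le w_g(x)-w_g(y)\quad\text{for all }x\in\Theta.$$

*Proof.* Let $F_\pi(x)=J_x(\pi)+\frac\beta2|x|^2$ and $g=g_0+\beta y$. Assumption 1 gives
$$F(x)\ge F_\pi(x)\ge F_\pi(y)+\langle g,x-y\rangle.$$
Hence $\psi(g)\le\langle g,y\rangle-F_\pi(y)$, and so $f(y)\ge F_\pi(y)$. The supremum over $\pi$ gives $f\ge F$ on $\Theta$, while $f\le F$ there by definition. With $f=F$ on $\Theta$, the bound on $\psi(g)$ gives the first claim and the display gives the second. □

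### B.2 The log-Laplace potential

Fix $\lambda>0$, put $\tau=\lambda/(k+1)$, and define
$$\phi(x)=\log\int_{|g|\le G}e^{(\langle g,x\rangle-\psi(g))/\tau}\,dg.$$
Let $Z_x$ have the log-concave density proportional to $e^{-w_g(x)/\tau}$ on this ball. Differentiation gives
$$c(x):=\tau\nabla\phi(x)=\mathbb EZ_x,\qquad H(x):=\nabla^2\phi(x)=\operatorname{Cov}(Z_x)/\tau^2\succ0.$$
In particular $|c|\le G$. Write $\|u\|_x^2=u^\top H(x)u$. We use two published facts.

1. A centred real log-concave variable satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ (Bubeck & Eldan, 2015, Lemma 2). Marginals of $Z_x$ are log-concave, so $\phi$ is *self-concordant*: $|D^3\phi(x)[u,u,u]|\le2\|u\|_x^3$.
2. For a self-concordant function on $\mathbb R^k$ and $r=\|y-x\|_x<1$, Theorem 2.1.1 of Nesterov & Nemirovskii (1994) gives
$$(1-r)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-r)\quad\text{for all }v.\tag{7}$$

For $u=x-y\neq0$ and $x_t=y+tu$, let
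$$\chi=\langle\nabla\phi(x)-\nabla\phi(y),u\rangle=\int_0^1\|u\|_{x_t}^2\,dt=q(x,y)/\lambda.$$
Self-concordance makes $t\mapsto1/\|u\|_{x_t}$ a $1$-Lipschitz function. If $r$ is the norm of $u$ at either endpoint, integration gives $\chi\ge r^2/(1+r)$, and $\chi\le r^2/(1-r)$ when $r<1$. Thus
$$r\le\sqrt\chi+\chi,\qquad\chi\le r^2/(1-r)\ \text{ if }r<1.\tag{8}$$

**Lemma B (Approximate subgradients lie near $c$).** *For $|g|\le G$ and all $x,u$,*
$$|\langle g-c(x),u\rangle|\le\sqrt e\,(\lambda+w_g(x))\,\|u\|_x.$$

*Proof.* Put $V(z)=w_z(x)/\tau$, $v=V(g)$ and $s=1/(k+1+v)$. The map $z\mapsto(1-s)z+sg$ sends the ball into itself. Since $V$ is convex and nonnegative, $V((1-s)z+sg)\le V(z)+sv$. Changing variables along this map,
$$\begin{aligned}\mathbb E\langle Z_x-c(x),u\rangle^2&\ge(1-s)^ke^{-sv}\,\mathbb E\langle(1-s)Z_x+sg-c(x),u\rangle^2\\&\ge(1-s)^ke^{-sv}s^2\langle g-c(x),u\rangle^2,\end{aligned}$$
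where the last step is Jensen's inequality. Now $(1-s)^k\ge e^{-k/(k+v)}$ and $e^{-sv}\ge e^{-v/(k+v)}$, so their product is at least $1/e$. The left side equals $\tau^2\|u\|_x^2$, and $\tau/s=\lambda+w_g(x)$. □

**Lemma C (Transfer inequality).** *For $|g|\le G$ and all $x,y$,*
$$w_g(x)-w_g(y)\le\max\{\lambda,w_g(y)\}\,(5\sqrt\chi+4\chi).$$

*Proof.* Choose $g_t$ with $w_{g_t}(x_t)=0$. For almost every $t$, the derivative of $w_g(x_t)$ is
$$\langle g_t-g,u\rangle=\langle g_t-c(x_t),u\rangle+\langle c(x_t)-c(y),u\rangle+\langle c(y)-g,u\rangle.$$
By Lemma B the first term is at most $\sqrt e\,\lambda\|u\|_{x_t}$, whose integral is at most $\sqrt e\,\lambda\sqrt\chi$. The second is at most $\tau\chi\le\lambda\chi/2$. By Lemma B and equation 8, the third is at most $\sqrt e\,(\lambda+w_g(y))(\sqrt\chi+\chi)$. Integrate, and use $3\sqrt e<5$ and $2\sqrt e+\frac12<4$. □

### B.3 Proof of Theorem 2

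We have $q=\lambda\chi\ge0$ and $A_i+B_i=\mathrm{gap}(\theta^*,\pi_i)-\mathrm{gap}(\theta_i,\pi_i)$. Lemmas A and C therefore give equation 3. By the tower property,
$$\frac{\mathbb E\,q(\theta^*,\theta_I)}{k+1}=\mathbb E\big\langle c(\theta^*),\mathbb E[\theta^*-\theta_I\mid\theta^*]\big\rangle-\mathbb E\big\langle c(\theta_I),\mathbb E[\theta^*-\theta_I\mid\theta_I]\big\rangle.$$
Hence $\mathbb Eq\le\bar q$ for every $\lambda$. Average equation 3 with $\lambda>\varepsilon$, apply Jensen's inequality to the square root, and let $\lambda\downarrow\varepsilon$. □

## C BALANCING: PROOFS FOR SECTION 5

**Lemma D (Every point set can be balanced).** *For $k\ge2$ and any $N\ge2$ points in the unit ball, the minimum of equation 5 is at most $24N^{1-2/k}$.*

*Proof.* By the bilinear minimax theorem, the minimum equals
$$\max_{|g_t|\le1}\ \min_W\ \sum_{t,i}W_{ti}\langle g_t,x_t-x_i\rangle.$$
Fix the vectors $g_t$ and put $z_t=x_t+g_t$, so that $|z_t|\le2$. By symmetry of $W$ and the inequality $\langle a,b\rangle\le|a+b|^2/4$, the sum is
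$$\tfrac12\sum_{t,i}W_{ti}\langle g_t-g_i,x_t-x_i\rangle\le\tfrac18\sum_{t,i}W_{ti}|z_t-z_i|^2.$$

Let $k\ge3$. If $s\ge2$ of the points $z_t$ have minimum distance $\varrho$, the open balls of radius $\varrho/2$ around them are disjoint and lie in a ball of radius $4$. Thus $\varrho\le8s^{-1/k}$. Repeatedly match and remove a closest pair, giving it weight $1$. If $N$ is odd, join the last three points with weights $\frac12$. Their distances are at most $4\le8\cdot3^{-1/k}$. Then
$$\sum_{t,i}W_{ti}|z_t-z_i|^2\le64\sum_{s=1}^Ns^{-2/k}\le192\,N^{1-2/k}.$$

Let $k=2$. Any finite set in the unit square has a tour whose squared edge lengths sum to at most $4$ (Newman, 1982, Problem 57; see Balogh et al., 2024). Apply this in a square of side $4$ and give each tour edge weight $\frac12$. The last sum is then at most $64$. □

**Proof of Theorem 3.** First let $\Lambda=1$ and $N=n+1$. The target's position $T$ is uniform and independent of the shuffled list. Let $T'$ be the selected position. Given the list, $(T,T')$ has the symmetric law $W_{ti}/N$, so $(\theta^*,\theta_I)$ is exchangeable. Given the list and $T$, the mean of $\theta^*-\theta_I$ is $x_T-\sum_iW_{Ti}x_i$. Jensen's inequality and Lemma D give
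$$\mathbb E|\mathbb E[\theta^*-\theta_I\mid\theta^*]|=\mathbb E|\mathbb E[\theta^*-\theta_I\mid\theta_I]|=:D\le24\,n^{-2/k}.$$
By Appendix B.3, $\mathbb Eq\le48(k+1)Gn^{-2/k}$. Since $q$ is nonnegative and depends only on the two tasks, changing the target law multiplies this bound by at most $\Lambda$. Averaging equation 3 as before proves the first claim.

For the second, exchangeability gives $\mathbb EA_I=0$, $\mathbb E\varepsilon_I=\mathbb E\varepsilon_1$ and
$$\tfrac12\mathbb E|\theta^*-\theta_I|^2=\mathbb E\langle\theta_I,\theta_I-\theta^*\rangle\le D.$$
Conditioning on $\theta_I$ fixes $\pi_I$, so Assumption 1 gives $\mathbb EB_I\le LD+\beta D$. □

**The lower-bound family.** Fix $1\le j\le k$ and $b\in(0,1]$. Write $\theta=(u,v)$ and $a=(a',a'')$ in $\mathbb R^j\times\mathbb R^{k-j}$, both in the unit ball. There is one state, with reward
$$r_\theta(a)=(1-\gamma)\big(\langle a,\theta\rangle-\tfrac b2|a'|^2-|a''|\big).\tag{9}$$
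Returns are affine in $\theta$, so Assumption 1 holds with $L=1$ and $\beta=0$. Also $d(\theta,\theta')=(1-\gamma)|\theta-\theta'|$. If $|u_i|\le b$, the action $(u_i/b,0)$ is optimal for $\theta_i$. Its gap on a target with $|u^*|\le b$ is $|u^*-u_i|^2/(2b)$.

**Proof of Proposition 1.** This is the standard volume argument. Take $j=k$, $b=1$ and a target uniform on the unit ball. A policy with normalised discounted mean action $\bar a_i$ has gap at least $\frac12|\theta^*-\bar a_i|^2$, by Jensen's inequality. Since $\Pr(\min_i|\theta^*-\bar a_i|\le r)\le nr^k$, the expected best gap is at least
$$\int_0^{n^{-1/k}}r(1-nr^k)\,dr=\frac{k}{2(k+2)}\,n^{-2/k}\ge\tfrac14n^{-2/k}.\qquad\square$$

For the merely Lipschitz reward $-(1-\gamma)|a-\theta|$, the same argument gives $\frac k{k+1}n^{-1/k}$.

## D PROOF OF THEOREM 4-A

Rescale so that $G=1$. The notation $\lesssim$ hides constants depending only on $k,K,\eta$.

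### D.1 Reduction to a statement about point sets

Define the *excess*
$$\operatorname{ex}(x,y)=\max_{|g|\le1}\{w_g(x)-(1+\eta)w_g(y)\}\in[0,\,2|x-y|].$$
By Lemma A, every policy satisfies
$$\mathrm{gap}(x,\pi)\le(1+\eta)\,\mathrm{gap}(y,\pi)+\operatorname{ex}(x,y).\tag{10}$$
Put $\delta=\eta/10$ and consider the potential at level $\lambda$. If $\|x-y\|_x\le\delta$, equation 8 gives $5\sqrt\chi+4\chi\le\eta$, and Lemma C gives $\operatorname{ex}(x,y)\le\lambda$. Therefore
$$\operatorname{ex}(x,y)>\lambda\ \Longrightarrow\ \|x-y\|_x>\delta.\tag{11}$$

**Proposition D.1.** *Let $x_0,\dots,x_n$ lie in the unit ball and put $N=n+1$. Give each $t$ a library of other indices that includes all $i<t$. Let $S_t$ be its $m$ members with the lowest $K$-scores, or the whole library if that is smaller. Put $\xi_t=\min_{i\in S_t}\operatorname{ex}(x_t,x_i)$, with $\xi_t=0$ for an empty library. Then $\frac1N\sum_t\xi_t\lesssim\Gamma_k(N,m)$.*

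Since $\Gamma_k(N,m)\le\Gamma_k(n,m)$, part (ii) follows from equation 10. For part (i), let each library contain all other points, and choose the admissible $S_t$ that maximises $\xi_t$. For i.i.d. points these maxima are exchangeable, so the target's has mean $\lesssim\Gamma_k(N,m)$. It is nonnegative, so changing the target law costs a factor of at most $\Lambda$. Apply equation 10 again.

It remains to prove the proposition.

### D.2 Counting points with large excess

Fix $\lambda>0$. Let $\sigma_j(x)$ be the $j$-th elementary symmetric polynomial of the eigenvalues of $H(x)$.

**Hessian mass.** For any ball $B$ of radius $\varrho$,
$$\int_B\sigma_j\lesssim\lambda^{-j}\varrho^{k-j}.\tag{12}$$
Indeed, $x\mapsto x+\varrho\,c(x)$ is the gradient of a strictly convex function, hence injective, and it maps $B$ into a ball of radius $2\varrho$. Its Jacobian is $\det(\mathrm{Id}+\varrho\tau H)\ge(\varrho\tau)^j\sigma_j$.

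**Scales.** Let $R_t$ be the $m$-th smallest distance from $x_t$ to its library, or $2$ if the library has fewer than $m$ members. For a nonempty library, three facts follow from the definition of $K$-scores.

- (a) Every library point at distance less than $R_t/K$ is in $S_t$, because fewer than $m$ scores are below $R_t$.
- (b) Some member of $S_t$ is within distance $KR_t$.
- (c) The closed ball $B(x_t,R_t)$ contains at least $m$ of the $N$ points, counted with multiplicity.

Call $t$ *bad* if $\xi_t>\lambda$. Then $\lambda<2KR_t$ by (b). Its *scale* is the power of two $h$ with $h<R_t/K\le2h$. Thus $h\le1$ and $\lambda<4K^2h$. By (b) and equation 11, the largest eigenvalue of $H(x_t)$ is $\gtrsim h^{-2}$.

**Types.** The *type* $j$ of a bad index is the number of eigenvalues of $H(x_t)$ that are at least $h^{-2}$, or $1$ if there are none. In either case,
$$\det(\mathrm{Id}+h^2H(x_t))\lesssim h^{2j}\sigma_j(x_t).\tag{13}$$
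Let $n_j(\lambda,h)$ count the bad indices of type $j$ and scale $h$, and let $n_j(\lambda)=\sum_hn_j(\lambda,h)$.

**Disjoint ellipsoids.** Fix $j<k$ and $h$. The function $\phi(x)+|x|^2/(2h^2)$ is self-concordant. Write $\|\cdot\|'_x$ for its local norm. For each bad $t$ of this type and scale, let
$$E_t=\{x:\|x-x_t\|'_{x_t}\le\delta/4\}\subseteq B(x_t,h).$$
Two such indices $i<t$ satisfy $\|x_i-x_t\|'_{x_t}>\delta$. This is immediate if $|x_i-x_t|>h$, and otherwise follows from (a) and equation 11. If $E_i$ and $E_t$ met, two applications of equation 7 would give
$$\|x_i-x_t\|'_{x_t}\le\tfrac\delta4\big(1+(1-\delta/4)^{-2}\big)<\delta.$$
The ellipsoids are therefore disjoint.

By equation 13, $\operatorname{vol}(E_t)\gtrsim h^{k-j}\sigma_j(x_t)^{-1/2}$. By equation 7, $H\succeq H(x_t)/2$ on $E_t$. Hence
$$\int_{E_t}\sqrt{\sigma_j}\gtrsim h^{k-j}.\tag{14}$$

**Covering their union.** Let $U=\bigcup E_t$ and $\kappa=N/m$. Choose a maximal set of the centres with pairwise distances greater than $4Kh$. The closed balls of radius $2Kh$ around them are disjoint, and by (c) each holds at least $m$ points. So $U$ is covered by at most $\kappa$ balls of radius $(4K+1)h$. It also lies in $B(0,2)$. Equation 12 gives
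$$\operatorname{vol}(U)\lesssim\min(1,\kappa h^k),\qquad\int_U\sigma_j\lesssim\lambda^{-j}\min(1,\kappa h^{k-j}).$$
Summing equation 14 and applying Cauchy–Schwarz on $U$,
$$n_j(\lambda,h)\lesssim\lambda^{-j/2}\,\Omega_j(h),\qquad\Omega_j(h)=\min\{\kappa h^{j/2},\ \kappa^{1/2}h^{j-k/2},\ h^{j-k}\}.\tag{15}$$

**A second bound for type 1.** Since $\sigma_1\gtrsim h^{-2}$ on $E_t$, equation 14 gives $\int_{E_t}\sigma_1\gtrsim h^{k-2}$. With equation 12 on $B(0,2)$,
$$n_1(\lambda,h)\lesssim\lambda^{-1}h^{2-k}.\tag{16}$$

**Type $k$.** Here $H(x_t)\succeq h^{-2}\mathrm{Id}$ at the scale $h$ of $t$. The separation argument thus holds in the norm of $\phi$ itself, for all scales together. The corresponding ellipsoids are disjoint, lie in $B(0,2)$, and satisfy $\int_{E_t}\sqrt{\sigma_k}\gtrsim1$. Cauchy–Schwarz and equation 12 give
$$n_k(\lambda)\lesssim\lambda^{-k/2}.\tag{17}$$

### D.3 Summing over levels

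Let $\lambda$ range over the powers of two below $4$. Since $\xi_t\le\sum_\lambda\lambda\mathbf 1\{\xi_t>\lambda\}$, it suffices to bound $T_j=\frac1N\sum_\lambda\lambda\,n_j(\lambda)$ for each $j$.

**Type 1.** Put $h_1=\kappa^{-1/(k-1)}$, and recall that $\lambda\lesssim h$. Equation 15 gives $\sum_\lambda\lambda\,n_1(\lambda,h)\lesssim\kappa h$. Over $h\le h_1$ this sums to $\lesssim\kappa h_1$. For $h>h_1$, a weighted geometric mean of equations 15 and 16 gives
$$\sum_\lambda\lambda\,n_1(\lambda,h)\lesssim\sum_{\lambda\lesssim h}\lambda\big(\kappa\sqrt{h/\lambda}\big)^{1/4}\big(h^{2-k}/\lambda\big)^{3/4}\lesssim\kappa^{1/4}h^{(7-3k)/4}.$$
The exponent of $h$ is negative for $k\ge3$, and the value at $h_1$ is $\kappa h_1$. Hence $T_1\lesssim\kappa^{-1/(k-1)}/m$.

**Types $j\ge2$.** We have $n_j(\lambda)\lesssim\min(N,\Omega_j\lambda^{-j/2})$ with
$$\Omega_j=\begin{cases}\kappa^{1-j/(2(k-j))},&j<k/2,\\ \kappa^{1-j/k}\log(2N),&k/2\le j<k,\\ 1,&j=k.\end{cases}$$
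In the first case, the first two entries of $\Omega_j(h)$ are respectively increasing and decreasing in $h$, and they cross at $\kappa^{-1/(k-j)}$. In the second, use the first entry for $h\le1/\kappa$, the third for $h\ge\kappa^{-1/k}$, and the second on the logarithmically many scales between. The last case is equation 17.

Summing over $\lambda$ gives $T_j\lesssim(\Omega_j/N)^{2/j}$ for $j\ge3$ and $T_2\lesssim(\Omega_2/N)\log(2N)$. Thus $T_k\lesssim N^{-2/k}$, and $T_j\lesssim\kappa^{-1/(k-j)}m^{-2/j}$ for $3\le j<k/2$. These bounds, and the bound on $T_1$, are terms of $\Gamma_k(N,m)$.

**Absorbing the logarithms.** Write $m=N^\alpha$ with $\alpha\in[0,1]$. Each remaining type has $T_j\lesssim N^{-p_j(\alpha)}\log^2(2N)$, where
$$p_j(\alpha)=\begin{cases}\alpha+\dfrac{1-\alpha}{k-2},&j=2<k/2,\\[2mm]\dfrac2k+\dfrac{2\alpha(k-j)}{jk},&k/2\le j<k.\end{cases}$$
Meanwhile $\Gamma_k(N,m)\ge N^{-p(\alpha)}$ with $p(\alpha)=\min\{\frac2k,\ \alpha+\frac{1-\alpha}{k-1}\}$.

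The first exponent exceeds $p$ for $\alpha<1$, and also at $\alpha=1$ because $1>2/k$. The second exceeds $p$ for $\alpha>0$, and also at $\alpha=0$ because $2/k>1/(k-1)$. By compactness, the differences are at least a positive constant depending only on $k$. This absorbs the logarithms and proves Proposition D.1. □

## E PROOFS OF THEOREM 4-B AND COROLLARY 1

**Proof of Theorem 4-B.** It suffices to match the largest term of equation 6. The instance of Proposition 1 matches $n^{-2/k}$. If $n<8m$, every other term is at most $m^{-2/k}\le4n^{-2/k}$. So assume $n\ge8m$ and fix $1\le j<k/2$.

*Tasks.* Put
$$l=\big\lfloor(n/(8m))^{1/(k-j)}\big\rfloor,\qquad h=\frac1{2\sqrt k\,l},\qquad b=\frac h2\min\{K-1,\tfrac12\}.$$
Then $b\gtrsim(m/n)^{1/(k-j)}$. Use the family of equation 9 with its optimal constant actions. Draw $v$ uniformly from $\{0,h,\dots,(l-1)h\}^{k-j}$, and draw $u$ independently from a law $\nu_0$ on $\{|u|\le b\}$, chosen below. All these tasks lie in the unit ball.

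Call a training task *local* if $v_i=v^*$. The number of local tasks is binomial with mean $\bar m=n/l^{k-j}\in[8m,\,2^{k+3}m]$.

*Scores.* Give local tasks their exact distance, and all others the score $K|v_i-v^*|$. These are $K$-scores because $|u_i-u^*|\le2b\le(K-1)h$.

*Small sets are missed.* Let $p=1/(2(\bar m+m))$, which is of order $1/m$. Condition on $\theta^*$ and fix a set $O$ with $\nu_0(O)\le p$. We claim that, with probability at least $\frac14$, no $i\in S$ has $u_i\in O$.

Some local task has $u_i\in O$ with probability at most $\bar mp$. The scores are determined by the grid coordinates and the local $u_i$. Given these, the other $u_i$ are still i.i.d. from $\nu_0$. A rule using only scores therefore includes a nonlocal task with $u_i\in O$ with probability at most $mp$. The total is at most $\frac12$.

For exact nearest neighbours, all local tasks come first because $2b<h$. By Chebyshev's inequality, fewer than $m$ tasks are local with probability at most $64/(49\bar m)<\frac14$. The total is then at most $\frac34$, which proves the claim.

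*The gap.* For $j=1$, let $\nu_0$ put mass $p$ at $b$ and the rest at $0$. On the event $u^*=b$, take $O=\{b\}$. Missing $O$ costs $b/2$, so the expected gap is at least $pb/8$.

For $j\ge2$, let $\nu_0$ be uniform and let $O$ be the ball of radius $bp^{1/j}$ around $u^*$. Missing $O$ costs at least $bp^{2/j}/2$, so the expected gap is at least $bp^{2/j}/8$.

In both cases the gap is $\gtrsim(m/n)^{1/(k-j)}m^{-2/\max(j,2)}$. □

**Proof of Corollary 1.** Each term inside the maximum in equation 6 is a decreasing power of $m$. The term $j=1$ equals $n^{-2/k}$ at $m=n^{1/k}$. The term $j\ge2$ does so at $m=n^{j(k-2j)/(k(2k-3j))}$. Finally,
$$\frac19-\frac{j(k-2j)}{k(2k-3j)}=\frac{2(k-3j)^2}{9k(2k-3j)}\ge0,$$
with equality exactly when $k=3j$. □
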